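\documentclass[aps,pra,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,braket,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\map}[1]{\mathcal{#1}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\title{A dimension threshold for heralded quantum communication by coherent routing of a single particle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A particle can cross a communication network along many routes at once, and interference between the routes can filter out noise. Here we determine when this mechanism gives unlimited range on a cubic lattice with a fixed number of links per edge. We consider one particle and independent qubit links with generic noise, affecting both the message and the path. We prove that the fidelity conditioned on arrival can be kept close to one at all distances if and only if the links retain some coherence with the vacuum and the lattice has dimension at least three. Passive linear optics suffices, even for entanglement-breaking links. The entanglement rate decays exponentially with distance, with an exponent that no single-particle protocol on any network can improve. In lower dimensions, the number of links per edge needed for a fixed fidelity grows with the distance: linearly on a line, and between logarithmically and polylogarithmically in the plane. The lower bounds follow from a limit on the fidelity in terms of the electrical resistance of the network.
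\end{abstract}

\maketitle

\section{Introduction}

Loss and noise limit quantum communication in different ways. Loss lowers the rate at which entanglement is delivered, whereas accumulated noise can destroy the entanglement altogether. Gisin, Linden, Massar and Popescu showed that noise can be converted into loss by sending one particle through several channels in superposition \cite{gisin}. Their error filtration needs only an interferometer, but the number of parallel channels in their scheme grows linearly with the distance. Superposed channels were later given a general information-theoretic treatment \cite{chiribella,abbott}.

Kristj\'ansson, Zhong, Munson and Chiribella extended this treatment to networks with intermediate nodes, and posed the problem of finding the best coherent route between two parties \cite{source}. For channels whose repeated use erases all information, they proved that two superposed chains keep a positive classical capacity at infinite length exactly when the vacuum interference operator $F$ has a singular value equal to one. Any path dephasing violates this condition, and for imperfect links they found advantages at finite length. Subsequent work has optimised nested superpositions numerically on networks of moderate size \cite{chan}, and has analysed long chains for a particular two-qubit noise model with tuned vacuum amplitudes \cite{pellitteri}. These results leave open whether coherent routing can withstand generic noise over arbitrary distances when every node has a bounded number of links.

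In this paper we answer the question for heralded single-particle communication across cubic lattices. The answer depends on the dimension. In three or more dimensions, the condition $F\neq0$ is enough: a passive network with a fixed number of links per edge delivers a qubit over $n$ hops with any prescribed fidelity below one, and with probability at least $\|F\|_\infty^{2n}$. For generic links, this is the best exponent for the entanglement rate of a single particle on any network. In one and two dimensions, generic noise defeats every single-particle protocol with a fixed number of links per edge, even with adaptive operations and postselection. Nevertheless, in the plane a polylogarithmic number of links per edge is sufficient.

\section{Results}

{\bf Single-particle protocols on a noisy network.} We use the framework of Refs.~\cite{chiribella,source}. A \emph{link} accepts either the vacuum or one particle carrying a qubit. Its Kraus operators are $E_i\oplus\alpha_i$, where $E_i$ acts on the qubit, the number $\alpha_i$ acts on the vacuum, and $\sum_i|\alpha_i|^2=1$. We allow $\sum_iE_i^\dag E_i\le I$, with the deficit describing loss of the particle. The vacuum interference operator is $F=\sum_i\bar\alpha_iE_i$.

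A unitary change of Kraus representation turns $(\alpha_i)$ into $(1,0,\dots,0)$. The Kraus operators then become $F\oplus1$ and $N_j\oplus0$, and the action on the qubit is
\begin{equation}
\map E(\rho)=F\rho F^\dag+\map N(\rho),\qquad \map N(\rho)=\sum_jN_j\rho N_j^\dag .
\end{equation}
An operator $N_j\oplus0$ reveals to the environment that the particle is in this link. We call this a \emph{localisation event}. We write
\begin{equation}
\eta:=\|F\|_\infty^2
\end{equation}
for the square of the largest singular value of $F$.

A link is \emph{generic} if the Choi matrix of $\map N$ is positive definite. This condition is open. It is also dense, since it holds after mixing in any amount of the operation that detects the particle and depolarises its qubit.

A \emph{network} is a finite directed acyclic graph, possibly with parallel edges, with a sender $A$ and a receiver $B$. Each edge is an independent link, used once. The links are identical unless we say otherwise. A \emph{route} is a directed path from $A$ to $B$.

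In a \emph{protocol}, $A$ encodes half of a Bell state $\ket\Phi$ into one particle, spread over the outgoing links. Each intermediate node $v$ applies an instrument with Kraus operators $G_v\oplus\beta_v$. Here $G_v$ maps the one-particle space of the incoming links to that of the outgoing links, and $\beta_v$ acts on the vacuum. Finally, $B$ decodes the arriving particle into a qubit. All outcomes are broadcast, later operations may depend on them, and any outcome may be declared a failure. The nodes may therefore couple the message to the path in any way, but they create no particles and share no prior entanglement.

A protocol is \emph{passive} if every node applies one fixed contraction, with $\beta_v=1$ at the intermediate nodes. For photons, this requires only beam splitters, phase shifters, wave plates and polarisers.

Let $J_a$ be the unnormalised two-qubit state of $A$ and $B$ for a successful record of outcomes $a$. The success probability, the heralded fidelity and the entanglement rate per particle are
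\begin{equation}
P=\sum_a\Tr J_a,\qquad f=\frac1P\sum_a\bra\Phi J_a\ket\Phi,\qquad R=\sum_a(\Tr J_a)\,E_{\rm f}\!\left(\frac{J_a}{\Tr J_a}\right),
\end{equation}
where $E_{\rm f}$ is the entanglement of formation. We consider only protocols with $P>0$. Separable outputs have $f\le1/2$. The rate $R$ bounds the distillable entanglement from above, while for $f\ge0.9$ hashing distils at least a constant multiple of $P$ \cite{bdsw}.

\medskip
{\bf Characterisation of the links and lattices with unlimited range.} For $n$ a positive multiple of $d$, let $\Lambda_d(n,m)$ be the network with nodes $\{0,\dots,n/d\}^d$ and with $m$ parallel links from each node $z$ to each of its neighbours $z+\mathbf e_i$. The sender is at the origin and the receiver is at the opposite corner, so every route has $n$ hops. We call $n$ the \emph{distance} and $m$ the \emph{width}. Our main result is the following.

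\begin{theorem}\label{thm:main}
Fix a generic link and a dimension $d\ge1$. For protocols on $\Lambda_d(n,m)$, the following are equivalent:
\begin{enumerate}
\item There are a width $m$ and a number $\delta>0$ such that, at every distance, some protocol has $f\ge1/2+\delta$.
\item $F\neq0$ and $d\ge3$.
\item For every $\epsilon>0$ there is a width $m$ such that, at every distance, some passive protocol has $f\ge1-\epsilon$ and $P\ge\eta^n$.
\item $\eta>0$, and at some fixed width there are protocols whose rates satisfy $R^{1/n}\to\eta$ as $n\to\infty$.
\end{enumerate}
\end{theorem}

Thus, for one particle, a three-dimensional lattice of noisy links can imitate a chain of noiseless links of transmissivity $\eta$, with an error that does not accumulate. The singular value that must equal one in Ref.~\cite{source} now determines only the attenuation per hop. Theorem~\ref{thm:main} is deduced in Appendix~\ref{app:main} from the next two theorems.

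\medskip
{\bf A noise threshold in three dimensions.} Call a link \emph{calibrated}, with \emph{noise ratio} $u$, if $F=\sqrt\eta\,I$ with $\eta>0$, and $\Tr\map N(\rho)\le u\eta$ for all states $\rho$. A bundle of $2g$ copies of any link with $F\neq0$ can be turned passively into one calibrated link, with the same $\eta$ and with noise ratio $1/(g\eta)$ (see Methods). The essential step is to show that a constant noise ratio can be tolerated at all distances.

\begin{theorem}\label{thm:threshold}
For every $d\ge3$ there is a constant $C_d$ with the following property. Let the links of $\Lambda_d(n,1)$ be calibrated, with a common $\eta$ and noise ratio $u$. Their maps $\map N$ may differ. Then a passive protocol achieves
\begin{equation}
P\ge\eta^n,\qquad f\ge1-C_d\,u .
\end{equation}
The protocol depends only on $d$ and $n$, and acts only on the path of the particle.
\end{theorem}

The proof is given in Appendix~\ref{app:threshold}. Any Markov chain that generates a random route can be implemented coherently by beam splitters. The resulting fidelity is at least $1/M$, where
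\begin{equation}\label{eq:M}
M=\EE\,(1+u)^{|\gamma\cap\gamma'|}
\end{equation}
and $|\gamma\cap\gamma'|$ counts the links shared by two independent routes. The task is therefore to make two routes meet rarely.

Moments of this kind are familiar from oriented percolation and directed polymers \cite{cox,bolthausen}, where unbiased random routes work for $d\ge4$ but fail for $d=3$. Benjamini, Pemantle and Peres overcame this failure using unpredictable paths \cite{bpp}, which were later applied to the averaging of noisy rotations \cite{abbe,garban}. Their paths have long memory. Implementing them directly would require a register that travels with the particle, and our model has no such protected system.

We construct memoryless routes instead. One transverse coordinate diffuses, and the other drifts with a velocity that depends on the first at every length scale. The idea that such a shear accelerates spreading comes from layered media and rough shear flows \cite{matheron,campanino,colombo}. We prove the required uniform estimate directly.

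\medskip
{\bf Limits for arbitrary networks and protocols.} For a generic link with $F\ne0$, let $r>0$ be the largest number such that $\map N-rF(\cdot)F^\dag$ is completely positive. For a network, let $n$ be the length of its shortest route. Let $\Omega$ be the effective resistance between $A$ and $B$ when every link is replaced by a unit resistor.

\begin{theorem}\label{thm:limits}
Fix a generic link with $F\neq0$. There are positive constants $C$, $c$ and $k_0$, depending only on the link, such that:
\begin{enumerate}
\item[(a)] Every protocol on every network has $R\le Cn^{k_0}\eta^n$.
\item[(b)] Every protocol on every network has $f\le\frac12+Ce^{-c\Omega}$.
\item[(c)] Suppose that $d\le2$, or that $d\ge3$ and $m<r(d-1)/[d(d-2)]$. Then every protocol on $\Lambda_d(n,m)$ has
\begin{equation}
f\le\tfrac12+C'e^{-c'n},\qquad R\le C'e^{-c'n}\eta^n,
\end{equation}
where $C',c'>0$ depend only on the link, $d$ and $m$.
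\end{enumerate}
\end{theorem}

The proof is given in Appendix~\ref{app:limits}. Its basis is that the amplitudes for reaching $B$ through the various links obey Kirchhoff's current law, whatever the nodes do. A link contributes noise at least in proportion to the square of its current. As a result, the expected number of localisation events in a successful run is at least proportional to $\lfloor\Omega\rfloor$.

Part (b) excludes unlimited range on every family of networks whose resistance diverges. This includes square lattices of fixed width with any acyclic choice of link directions. It is analogous to the Mermin--Wagner theorem \cite{mermin}, with particle number as the conserved quantity.

\medskip
{\bf The cost of distance in low dimensions.} Although the line and the plane both fail at fixed width, they need very different resources.

\begin{theorem}\label{thm:width}
Fix a generic link with $F\neq0$ and a number $0<\epsilon<1/2$. Let $m_d(n)$ be the least width at which some protocol on $\Lambda_d(n,m)$ has $f\ge1-\epsilon$. There are constants $c,C>0$, depending only on the link, $\epsilon$ and $d$, such that for $n\ge2$
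\begin{equation}
cn\le m_1(n)\le Cn,\qquad c\log n\le m_2(n)\le C(\log n)^{10},\qquad m_d(n)\le C\quad(d\ge3).
\end{equation}
The upper bounds are attained by passive protocols with $P\ge\eta^n$.
\end{theorem}

The proof is given in Appendix~\ref{app:width}. The upper bound on the line is the scheme of Ref.~\cite{gisin}, and the lower bound shows that its scaling is optimal among all single-particle protocols. In the plane, a hierarchy of nested interferometers reaches distances exponential in a power of the width. We have not optimised the exponent $10$.

\medskip
{\bf Examples.} Consider the binary asymmetric channel, with the vacuum extension used in Ref.~\cite{source} and error probabilities $p,q>0$, $p+q\le1$. It has $F=(1-q)\ket0\!\bra0$. The Choi matrix of $\map N$ is diagonal, with entries $q(1-q)$, $q$, $p$ and $1-p$, so the link is generic. It is also entanglement breaking and has $\|F\|_\infty<1$. Theorem~\ref{thm:main} shows that a three-dimensional lattice of these links, at a suitable fixed width, distributes heralded Bell pairs of high fidelity over any distance. The conclusion survives any incomplete path dephasing, which only shrinks $F$ by a non-zero factor.

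Next, consider the depolarising link with $F=\sqrt\eta\,I$ and $\map N(\rho)=(1-\eta)\Tr(\rho)I/2$. Here $u=(1-\eta)/\eta$ and $r=u/4$. On $\Lambda_3(n,1)$, Theorem~\ref{thm:threshold} keeps the fidelity high at all distances when $\eta$ is close to one, while Theorem~\ref{thm:limits}(c) drives it to $1/2$ when $\eta<1/7$. Nodes can lower $\eta$ by adding noise of the same form, so the optimal fidelity is monotone in $\eta$. Unlimited range therefore sets in at a critical value $\eta_c\in[1/7,1)$.

\section{Discussion}

Our results show that the geometry of a network can replace the perfect path coherence required in Ref.~\cite{source}, at the price of heralding. Every degree of freedom that travels between nodes is exposed to noise, so the advantage cannot be attributed to a noiseless side channel.

The rate decays exponentially, which Theorem~\ref{thm:limits}(a) shows to be unavoidable for one particle and generic links. Error correction with many particles escapes this bound. It gives long-range entanglement in three-dimensional networks \cite{raussendorf,perseguers}, and on chains with logarithmic or polylogarithmic overhead \cite{choe,masajada}. Those schemes rely on entangling operations and active processing, whereas ours uses one particle and fixed optical elements.

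The model has further restrictions. The noise is independent between links, and there are no dark counts. The operator $F$, including its phase, must be known. Independent noise at the ports of a router can be absorbed into the links, but we have not treated systematic errors in the beam splitters. In three dimensions the hardware per node is bounded, while the total number of links grows polynomially with the distance. Within the model, the exact width needed in the plane and the value of $\eta_c$ remain open.

\section{Methods}

{\em Expansion in localisation events.} Fix a record $a$, and hence one operator at every node. Let $S$ be a set of links. Choose a Kraus operator $N_{j_e}\oplus0$ for each $e\in S$, and $F\oplus1$ for every other link. The operators $N_{j_e}\oplus 0$ annihilate the routes that miss $e$, so the overall Kraus operator is
\begin{equation}\label{eq:K}
K_{S,\mathbf j}=\sum_{\gamma=(e_1,\dots,e_l)\supseteq S}\Big(\prod_{v\notin\gamma}\beta_v\Big)\,G_BL_{e_l}G_{v_{l-1}}\cdots G_{v_1}L_{e_1}G_A .
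\end{equation}
Here $L_e=N_{j_e}$ for $e\in S$ and $L_e=F$ otherwise. Each $G$ denotes the block of the node operator that connects the relevant links. Consequently
\begin{equation}
J_a=\sum_SJ_S,\qquad J_S=\sum_{\mathbf j}(I\otimes K_{S,\mathbf j})\ket\Phi\!\bra\Phi(I\otimes K_{S,\mathbf j})^\dag,\qquad w_S:=\Tr J_S=\frac12\sum_{\mathbf j}\|K_{S,\mathbf j}\|_2^2,
\end{equation}
where $\|\cdot\|_2$ is the Hilbert--Schmidt norm.

\medskip
{\em Routers from a Markov chain.} A probability distribution $\mu$ on routes is \emph{Markov} if the distribution of the next link, given the past, depends only on the current node.

\begin{lemma}\label{lem:overlap}
Suppose that all routes have $n$ hops and all links are calibrated, with a common $\eta$ and noise ratio $u$. Every Markov distribution $\mu$ defines a passive protocol, acting only on the path, with $P\ge\eta^n$ and $f\ge1/M$, where $M$ is given by Eq.~\eqref{eq:M}.
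\end{lemma}

\begin{proof}
Let $\pi(e)$ and $\pi(v)$ be the probabilities that the route uses the link $e$ and the node $v$. For $\pi(v)>0$, define the unit vectors
\begin{equation}
\ket{{\rm in}_v}=\sum_{e\text{ into }v}\sqrt{\frac{\pi(e)}{\pi(v)}}\ket e,\qquad
\ket{{\rm out}_v}=\sum_{e\text{ out of }v}\sqrt{\frac{\pi(e)}{\pi(v)}}\ket e .
\end{equation}
Take $G_v=\ket{{\rm out}_v}\!\bra{{\rm in}_v}\otimes I$, $G_A=\ket{{\rm out}_A}\otimes I$ and $G_B=\bra{{\rm in}_B}\otimes I$. At unused nodes take $G_v=0$.

The product of the node amplitudes along $\gamma$ is $\prod_{e\in\gamma}\pi(e)/\prod_{v\in\gamma}\pi(v)$, which equals $\mu(\gamma)$ by the Markov property. Hence $K_{S,\mathbf j}$ is $\mu(\gamma\supseteq S)\,\eta^{(n-|S|)/2}$ times the ordered product of the $N_{j_e}$. This gives
\begin{equation}
J_\emptyset=\eta^n\ket\Phi\!\bra\Phi,\qquad w_S\le\eta^nu^{|S|}\mu(\gamma\supseteq S)^2 .
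\end{equation}
Since $\sum_Su^{|S|}\mu(\gamma\supseteq S)^2=\EE\sum_{S\subseteq\gamma\cap\gamma'}u^{|S|}=M$, we obtain $\eta^n\le P\le\eta^nM$ and $f\ge\eta^n/P\ge1/M$.
\end{proof}

{\em Calibration.} This step is the multiplexing of Ref.~\cite{gisin}, applied to a dual-rail qubit. Let $F\neq0$, and choose unit vectors with $F\ket\phi=\sqrt\eta\ket\zeta$. Divide $2g$ parallel links into two groups of $g$, and let $\ket{\chi_i}$ be the uniform superposition over group $i\in\{0,1\}$. Encode with $\sum_i\ket{\chi_i}\ket\phi\!\bra i$ and decode with $\sum_i\ket i\!\bra{\chi_i}\bra\zeta$.

Without a localisation event, the resulting Kraus operator is $\sqrt\eta\,I$. An event in a link of group $i$ gives $g^{-1}\bra\zeta N_j\ket\phi\,\ket i\!\bra i$. Each group has $g$ links, and $\sum_j|\bra\zeta N_j\ket\phi|^2\le1$, so these events have total probability at most $1/g$. The bundle is therefore a calibrated link with noise ratio $1/(g\eta)$. The encoder and decoder are contractions and can be absorbed into the adjacent nodes.

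\appendix

\section{Proof of Theorem \ref{thm:threshold}}\label{app:threshold}

For $j\ge0$ and $y\in\mathbb Z$, let $\sigma_j(y)=1$ if $\cos(\pi y/2^{j+1})\ge0$, and $\sigma_j(y)=-1$ otherwise. Define
\begin{equation}
b(y)=\sum_{j\ge0}a_j\sigma_j(y),\qquad a_j=\frac18\Big(\frac34\Big)^j,
\end{equation}
so that $|b(y)|\le1/2$. Let $Z_t=(X_t,Y_t)$ be the following Markov chain on $\mathbb Z^2$. In each step, $X$ first changes by $\pm1$ with probabilities $(1\pm b(Y))/2$. Then $Y$ changes by $\pm1$ with equal probabilities.

\begin{lemma}\label{lem:walk}
There is a constant $C$ such that $\Pr(Z_t=z'\mid Z_0=z)\le Ct^{-5/4}$ for all $z,z'$ and all $t\ge1$.
\end{lemma}

\begin{proof}
Let $T_k(y,y')=\frac12(\cos k+ib(y)\sin k)$ for $|y-y'|=1$, and zero otherwise. Then
\begin{equation}
T_k^t(y,y')=\EE\big[e^{ik(X_t-X_0)}\mathbf 1_{Y_t=y'}\mid Y_0=y\big].
\end{equation}
We use the submultiplicative norm $\|T\|=\sup_y\sum_{y'}|T(y,y')|$, for which $\|T_k\|\le1$. The entries of $T_k^s$ are bounded in modulus by those of the simple random walk, and hence by $s^{-1/2}$. Moreover, $X_t-X_0$ has the parity of $t$, and $T_{-k}=\overline{T_k}$. Fourier inversion gives
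\begin{equation}\label{eq:fourier}
\Pr(Z_t=z'\mid Z_0=z)\le\sqrt{\frac2t}\;\frac2\pi\int_0^{\pi/2}\big\|T_k^{\lfloor t/2\rfloor}\big\|\,dk .
\end{equation}
It suffices to show that, for some constants $C,c>0$,
\begin{equation}\label{eq:decay}
\|T_k^s\|\le C\exp(-csk^{4/3})\qquad(s\ge0,\ 0<k\le\pi/2),
\end{equation}
because the integral in Eq.~\eqref{eq:fourier} is then $O(t^{-3/4})$.

For $k>1/54$, Eq.~\eqref{eq:decay} follows from $\|T_k\|^2\le1-\frac34\sin^2k$. For $k\le1/54$, choose $j\ge2$ such that
\begin{equation}\label{eq:j}
\frac1{18}<3^jk\le\frac16,
\end{equation}
and put $\ell=2^j$ and $\tau=12\ell^2$. We will show that $\|T_k^\tau\|\le1-c_0$ for an absolute constant $c_0>0$. This implies Eq.~\eqref{eq:decay}, since $4<3^{4/3}$ gives $\tau\le12k^{-4/3}$.

An \emph{excursion} of the path $(Y_0,\dots,Y_\tau)$ is a time interval that starts and ends at the same odd multiple $y_*$ of $\ell$, with $0<|Y_t-y_*|<\ell$ at all interior times. It is \emph{long} if it has at least $\ell^2/16$ interior times.

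From any starting point, a long excursion occurs with probability at least $1/4$. To see this, run the walk in three stages: until it hits an odd multiple $y_*$ of $\ell$; then until it is at distance $\ell/2$ from $y_*$; then until it is at distance $\ell/2$ from the point so reached. The expected durations are at most $\ell^2$, $\ell^2/4$ and $\ell^2/4$. By Markov's inequality, the total exceeds $\tau$ with probability at most $1/8$. By Kolmogorov's maximal inequality, the third stage lasts more than $\ell^2/16$ steps with probability at least $3/4$. By symmetry, it ends at $y_*$ with probability $1/2$, independently of its duration. A long excursion is thus completed by time $\tau$ with probability at least $3/8-1/8$.

Pair each path that has a long excursion with the path obtained by reflecting its first long excursion about $y_*$. Reflection preserves the time intervals of all excursions, so this is an involution. It also preserves the probability of the path and its endpoint.

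Consider the effect of the reflection on $b(Y_t)$ at an interior time. For $i<j$, the function $\sigma_i$ is even about $y_*$, because $y_*$ is a multiple of $2^{i+1}$. For $i>j$, it is constant on $(y_*-\ell,y_*+\ell)$, because this interval contains no multiple of $2\ell$. The function $\sigma_j$ takes opposite constant values on the two sides of $y_*$ in this interval. Hence $b(Y_t)$ changes by $\pm2a_j$, with the same sign throughout the excursion.

A path contributes to $T_k^\tau$ its probability times the factor $\prod_{t<\tau}(\cos k+ib(Y_t)\sin k)$. This factor has modulus at most one and argument $\sum_t\arctan(b(Y_t)\tan k)$. For $|b|\le1/2$ and $k\le1/54$, the derivative of $\arctan(b\tan k)$ with respect to $b$ lies in $[k/2,2k]$. Using $a_j\ell^2=3^j/8$ and Eq.~\eqref{eq:j}, the arguments of two paired paths differ by an angle $\varphi$ with
\begin{equation}
\frac1{2304}\le ka_j\frac{\ell^2}{16}\le\varphi\le4ka_j\tau\le1 .
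\end{equation}
Since $\cos\varphi\ge0$, the average of the two factors has modulus at most $\cos(\varphi/2)$. Summing over pairs, unpaired paths and endpoints yields $\|T_k^\tau\|\le1-\frac14[1-\cos(1/4608)]$.
\end{proof}

Let $Z$ and $Z'$ be independent copies started at the origin, and let $\xi\ge1$ be the number of times $t\ge0$ at which $Z_t=Z'_t$. By Lemma~\ref{lem:walk}, the expected number of coincidences from any common starting point is at most $\Gamma:=1+C\sum_{t\ge1}t^{-5/4}<\infty$. Summing over increasing sequences of $i$ coincidence times and using the Markov property gives $\EE\binom\xi i\le\Gamma^i$. Therefore
\begin{equation}\label{eq:moment}
\EE(1+x)^\xi\le\frac1{1-\Gamma x}\qquad(0\le x<1/\Gamma).
\end{equation}

We now turn the chain into a route. Let $h=\lfloor n/2d\rfloor$. The first half of the route consists of $h$ rounds of $d$ hops. In each round, the first hop updates $X$, the second updates $Y$, and the others leave $(X,Y)$ unchanged. The second half is the hop-by-hop time reversal of another copy of the first half, sampled independently conditional on having the same final value of $(X,Y)$. If $n/d$ is odd, we append $d$ hops that leave $(X,Y)$ unchanged.

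A hop that increases $X$ goes along $\mathbf e_3$, one that increases $Y$ goes along $\mathbf e_1$, and one that decreases either goes along $\mathbf e_2$. As $(X,Y)$ returns to the origin, these $4h$ hops add up to $h\mathbf e_1+2h\mathbf e_2+h\mathbf e_3$. Since $2h\le n/d$, we can fix the directions of the remaining hops in advance so that the route ends at $B$. After a given number of hops, the node determines $(X,Y)$ and conversely. The time reversal of a Markov chain is Markov, so the distribution of the route is Markov.

Take two independent routes. If they share the first link of a round in the first half, their chains coincide at the start of that round. If they share any other link of the round, their chains coincide at its end. The first half thus contains at most $d\xi_1$ shared links, where $\xi_1\ge1$ counts the coincidences up to time $h$. Likewise, the second half contains at most $d\xi_2$, where $\xi_2$ has the same distribution as $\xi_1$. Including the appended hops, $|\gamma\cap\gamma'|\le2d(\xi_1+\xi_2)$.

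The Cauchy--Schwarz inequality now gives $M\le\EE(1+u)^{4d\xi}$. By Lemma~\ref{lem:overlap} and Eq.~\eqref{eq:moment}, $P\ge\eta^n$ and
\begin{equation}
f\ge1-\Gamma\big[(1+u)^{4d}-1\big],
\end{equation}
the bound being trivial when its right-hand side is not positive. For $u\le1$ the bracket is at most $2^{4d}u$, and for $u>1$ the claim is trivial. The theorem follows with $C_d=2^{4d}\Gamma$. \qed

\section{Proof of Theorem \ref{thm:limits}}\label{app:limits}

We first show that a bounded number of localisation events destroys all entanglement. The following lemma does not require $F\neq0$.

\begin{lemma}\label{lem:sep}
For every generic link there is an integer $k_0$ such that, in every protocol on every network, $J_S$ is separable whenever $|S|\ge k_0$.
\end{lemma}

\begin{proof}
Inequalities between maps refer to the completely positive order. Let $\Delta(\rho)=\Tr(\rho)I$, whose Choi matrix is the identity. By genericity, $\lambda_-\Delta\le\map N\le\lambda_+\Delta$ for some $\lambda_\pm>0$. With $\nu=\lambda_-/\lambda_+$, we can write
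\begin{equation}\label{eq:split}
\map N=\lambda_-\Delta+\map N',\qquad0\le\map N'\le(1-\nu)\map N .
\end{equation}
Choose $k_0\ge2$ such that $2(1-\nu)^{k_0}\le\nu^2$.

Let $|S|=k\ge k_0$. Each event confines the particle to one link, and the evolution between consecutive events is a fixed linear operator. Up to completely positive maps at the input and output, the map that produces $J_S$ is therefore
\begin{equation}
\Theta=\map N\circ\map A_{k-1}\circ\map N\circ\cdots\circ\map A_1\circ\map N=:\map N\circ\Xi\circ\map N,
\end{equation}
where the $\map A_i$ are completely positive qubit maps. Put $t=\Tr\Xi(I)$. Then $\Delta\circ\Xi\circ\Delta=t\Delta$, and so $\Theta\le\lambda_+^2t\Delta$. We may assume that $t>0$.

Expand all $k$ copies of $\map N$ using Eq.~\eqref{eq:split}. The terms with $\Delta$ in both the first and last positions add up to $\lambda_-^2t\Delta$. The only term without $\Delta$ is at most $(1-\nu)^k\lambda_+^2t\Delta$. Together, these have Choi matrix $\lambda_-^2t(I+Q)$, where $0\le Q\le(1-\nu)^k\nu^{-2}I$, and hence $\|Q\|_2\le1$. Gurvits and Barnum proved that a bipartite operator $I+Q$ is separable whenever $Q$ is Hermitian and $\|Q\|_2\le1$ \cite{gurvits}. Every remaining term contains $\Delta$ and is entanglement breaking. Thus $\Theta$ is entanglement breaking.
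\end{proof}

For a record $a$ with $\Tr J_a>0$, define
\begin{equation}
\omega_a=\frac1{\Tr J_a}\sum_{|S|<k_0}w_S .
\end{equation}
By Lemma~\ref{lem:sep}, the normalised output contains a separable component of weight $1-\omega_a$. Its fidelity is at most $(1+\omega_a)/2$. By convexity, its entanglement of formation and its concurrence are at most $\omega_a$. For two qubits with concurrence $s$, Wootters' formula \cite{wootters} states that $E_{\rm f}$ is the binary entropy of $(1-\sqrt{1-s^2})/2$. This is at most $C_0s^{3/2}$ for an absolute constant $C_0$. Hence
\begin{equation}\label{eq:reduce}
f\le\frac12+\frac12\sup_a\omega_a,\qquad R\le\min\Big\{1,\,C_0\sup_a\sqrt{\omega_a}\Big\}\sum_a\omega_a\Tr J_a .
\end{equation}

\emph{Part (a).} Fix $0<z\le1$, and multiply every $N_j$ by $\sqrt z$. This multiplies $w_S$ by $z^{|S|}$. A modified link transmits any state with probability at most $\eta_z:=(1-z)\eta+z\le1$.

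Apply the links and nodes one at a time, in causal order. At each stage, consider the sum over nodes $v$ of the probability that the particle is at the ports of $v$, weighted by $\eta_z^{-{\rm dist}(A,v)}$. Here dist is the directed distance. A modified link cannot increase this sum, since it raises the distance by at most one. A node instrument, summed over its outcomes, cannot increase it either. The sum is initially one, so $\sum_a\sum_Sz^{|S|}w_S\le\eta_z^n$. Taking $z=\eta/n$ gives
\begin{equation}\label{eq:few}
\sum_a\omega_a\Tr J_a\le z^{-k_0}\eta_z^n\le e\,(n/\eta)^{k_0}\eta^n .
\end{equation}
Part (a) follows from Eq.~\eqref{eq:reduce}.

\emph{Part (b).} Fix a record $a$. For a link $e$, let $K_{S,\mathbf j}(e)$ be the part of the sum \eqref{eq:K} that comes from routes through $e$. By the definition of $r$, the map $\map N$ has a Kraus representation containing $\sqrt r\,F$. Use this representation at a link $e\notin S$, and drop its other Kraus operators. This gives
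\begin{equation}\label{eq:insert}
w_{S\cup\{e\}}\ge\frac r2\sum_{\mathbf j}\|K_{S,\mathbf j}(e)\|_2^2 .
\end{equation}

The function $e\mapsto K_{S,\mathbf j}(e)$ is a linear combination of indicator functions of routes. It is therefore a matrix-valued flow from $A$ to $B$, with total current $K_{S,\mathbf j}$. Thomson's principle states that a real flow $\theta$ with total current $i$ satisfies $\sum_e\theta(e)^2\ge\Omega i^2$ \cite{lyons}. Applying it to the real and imaginary parts of each matrix entry gives
\begin{equation}
\sum_e\|K_{S,\mathbf j}(e)\|_2^2\ge\Omega\,\|K_{S,\mathbf j}\|_2^2 .
\end{equation}
For $e\in S$ we have $K_{S,\mathbf j}(e)=K_{S,\mathbf j}$. Equation~\eqref{eq:insert} thus implies $\sum_{e\notin S}w_{S\cup\{e\}}\ge r(\Omega-|S|)w_S$. With $W_k=\sum_{|S|=k}w_S$, we obtain
\begin{equation}
(k+1)W_{k+1}\ge r(\Omega-k)W_k .
\end{equation}

Let $l=\lfloor\Omega\rfloor$. The last inequality shows that $W_k/[\binom lkr^k]$ is non-decreasing for $0\le k\le l$. For $l\ge k_0$, it follows that
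\begin{equation}
\omega_a\le\frac{\sum_{k<k_0}W_k}{\sum_{k\le l}W_k}\le(1+r)^{-l}\sum_{k<k_0}\binom lkr^k\le Ce^{-c\Omega}.
\end{equation}
Enlarging $C$ covers $l<k_0$. Part (b) follows from Eq.~\eqref{eq:reduce}.

\emph{Part (c).} At most $q_i=md\binom{i+d-1}{d-1}$ links can occur as the $(i+1)$-th hop after a given node. The series $\sum_{i\ge0}1/q_i$ diverges for $d\le2$, and equals $(d-1)/[md(d-2)]$ for $d\ge3$. By hypothesis, we can choose an integer $L$ such that
\begin{equation}
\kappa:=r\sum_{i<L}\frac1{q_i}>1 .
\end{equation}

Group the links into $n$ layers according to their distance from $A$. Let $v$ be either $A$ or the endpoint of a link in $S$. Suppose that the $L$ layers after $v$ exist and contain no link of $S$. Every route containing $S$ passes through $v$ and uses exactly one link in each of these layers. In the $(i+1)$-th of them, at most $q_i$ of the operators $K_{S,\mathbf j}(e)$ are non-zero, and they add up to $K_{S,\mathbf j}$. Equation~\eqref{eq:insert} and the Cauchy--Schwarz inequality give
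\begin{equation}\label{eq:grow}
\sum_{e\text{ in these }L\text{ layers}}w_{S\cup\{e\}}\ge\kappa\,w_S .
\end{equation}

If $|S|<k_0$, there is a run of at least $n/k_0-1$ consecutive layers free of $S$, starting at $A$ or just after a link of $S$. Apply Eq.~\eqref{eq:grow} at the start of the run, then at the endpoint of the inserted link, and so on. For $n\ge k_0$, this can be done $h=\lfloor(n/k_0-1)/L\rfloor$ times. Different sequences of insertions produce different sets, so $\Tr J_a\ge\kappa^hw_S$.

The number of sets with $|S|<k_0$ is polynomial in $n$. Hence $\omega_a$ decays exponentially in $n$, uniformly over records and protocols. Both bounds in part (c) now follow from Eqs.~\eqref{eq:reduce} and \eqref{eq:few}. \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

$2\Rightarrow3$: Take $m=2g$ with $g=\lceil C_d/(\eta\epsilon)\rceil$. Calibrate the bundle on each edge, and apply Theorem~\ref{thm:threshold}.

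$3\Rightarrow1$: Take $\epsilon=1/4$.

$1\Rightarrow2$: If $F=0$, then Eq.~\eqref{eq:K} vanishes unless $|S|=n$. By Lemma~\ref{lem:sep}, $f\le1/2$ for $n\ge k_0$. If $F\neq0$ and $d\le2$, then Theorem~\ref{thm:limits}(c) contradicts statement 1.

$2\Rightarrow4$: Use the passive protocols of statement 3 with $\epsilon=0.1$. By the hashing bound \cite{bdsw}, their rate is at least a constant multiple of $\eta^n$. Theorem~\ref{thm:limits}(a) gives the matching upper bound on $R^{1/n}$.

$4\Rightarrow2$: We have $F\ne0$ because $\eta>0$. For $d\le2$, Theorem~\ref{thm:limits}(c) gives $\limsup R^{1/n}\le e^{-c'}\eta<\eta$. \qed

\section{Proof of Theorem \ref{thm:width}}\label{app:width}

By Theorem~\ref{thm:limits}(b), a fidelity of $1-\epsilon>1/2$ requires $\Omega$ to be at most a constant. On the line, $\Omega=n/m$. In the plane, the $i$-th layer has at most $2mi$ links and carries the whole current, so $\Omega\ge\sum_{i=1}^n1/(2mi)\ge(\ln n)/(2m)$. This proves the lower bounds.

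On the line, calibration to $u=\epsilon/(2n)$ needs width $O(n)$ and gives $M=(1+u)^n\le1+\epsilon$. Lemma~\ref{lem:overlap} then gives the upper bound. The case $d\ge3$ is contained in Theorem~\ref{thm:main}. It remains to treat the plane. Our construction adapts the hierarchical lattices used for directed polymers \cite{derrida}, adding ramps that allow them to fit into the square lattice.

\emph{Wires and drawings.} A \emph{wire} is a network built from calibrated links of noise ratio $u$ by series composition and by parallel composition of identical copies. We choose uniformly among parallel copies, which gives a Markov distribution of routes, and we write $x=M-1$. By Eq.~\eqref{eq:M}, series composition multiplies the values of $1+x$. Placing $s$ copies in parallel divides $x$ by $s$, because two routes choose the same copy with probability $1/s$.

A \emph{drawing} assigns a real height to every node of a wire, with height zero at both terminals. Its \emph{slope} is the largest change of height along a link. Its \emph{load} is the largest number of links in one layer whose starting heights lie in a half-open interval of length one.

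Consider a drawing of a wire of even length $n$, with slope at most $1/2$ and load at most $s$. Map a node of height $y$, lying $t$ hops from the start, to the lattice site with coordinate sum $t$ and first coordinate $\lfloor t/2+y\rfloor$. Along a link this coordinate increases by zero or one, and the terminals go to $(0,0)$ and $(n/2,n/2)$. Each lattice edge receives at most $s$ links. The wire can therefore be implemented with $s$ calibrated links per edge. A lattice node that receives several nodes of the wire applies the direct sum of their routers.

\emph{The hierarchy.} Put
\begin{equation}
D=\lceil\log_2n\rceil+1,\qquad s=2D^2,\qquad n_0=2Ds^2 .
\end{equation}
Let $V_0$ be a line of $n_0$ links at height zero. For $0\le k<D$, let $V_{k+1}$ consist of $s$ parallel copies of the following chain:
\begin{enumerate}
\item an opening ramp, made of one copy of $V_0$ followed by $V_0,V_1,\dots,V_{k-1}$ (this list is empty for $k=0$);
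\item $s$ copies of $V_k$;
\item a closing ramp, made of the pieces of the opening ramp in reverse order.
\end{enumerate}
The chain has at most $s+2D\le2s$ pieces. The lengths $n_k$ of the wires $V_k$ thus satisfy $sn_k\le n_{k+1}\le2sn_k$.

To draw $V_{k+1}$, start from the drawings of the pieces, and raise copy $i\in\{0,\dots,s-1\}$ of the chain by $i\,y(t)$ at position $t$. The function $y$ is linear on each piece. It rises from $0$ to $1$ on the first piece, and from $s^j$ to $s^{j+1}$ on each subsequent piece $V_j$ of the opening ramp. It equals $s^k$ on the middle part, and falls symmetrically on the closing ramp.

We claim that the heights of $V_k$ lie in $[0,s^k-1]$, its load is at most $s$, and its slope is at most $ks^2/n_0\le1/2$. This holds for $V_0$. Suppose that it holds up to $V_k$. The heights of $V_{k+1}$ are then at most $(s-1)s^k+s^k-1=s^{k+1}-1$. On the first and last pieces, each layer has only $s$ links. On any other piece $V_j$ we have $y\ge s^j$, so different copies are separated in height by at least one, and the load is that of $V_j$. Finally, raising the copies adds at most $s\cdot s^{j+1}/n_j\le s^2/n_0$ to the slope of a piece $V_j$. This proves the claim.

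\emph{The noise.} Choose $u=\epsilon/(100sDn_0)$, and let $x_k$ be the largest value of $x$ among $V_0,\dots,V_k$. Then
\begin{equation}
x_0=(1+u)^{n_0}-1\le\frac{\epsilon}{50sD}.
\end{equation}
We show by induction that $x_k\le(1+1/D)^{2k}x_0\le e^2x_0$ for $k\le D$. Given this bound for some $k<D$, the number $z=(s+2D)x_k=s(1+1/D)x_k$ is at most $1/D$. The series and parallel rules give
\begin{equation}
x(V_{k+1})\le\frac{e^z-1}s\le\frac{z(1+z)}s\le\Big(1+\frac1D\Big)^2x_k,
\end{equation}
which completes the induction.

Since $n_D>n$ and $n_{k+1}\le2sn_k$, greedy division writes $n$ as a sum of at most $2sD$ of the lengths $n_0,\dots,n_{D-1}$, plus a remainder smaller than $n_0$. Join the corresponding wires in series, using a plain line for the remainder. The resulting wire has length $n$, slope at most $1/2$, load at most $s$, and
\begin{equation}
M\le\exp(3sD\,e^2x_0)\le e^{\epsilon/2}\le1+\epsilon .
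\end{equation}
Lemma~\ref{lem:overlap} gives $f\ge1-\epsilon$ and $P\ge\eta^n$. Each lattice edge carries at most $s$ calibrated links, and each of these uses $2\lceil1/(\eta u)\rceil$ physical links. As $u=\epsilon/(1600D^8)$, the width is $O(D^{10}/(\eta\epsilon))$. \qed

\end{document}
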